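# The cost of keeping a single transition in action importance evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate History-Explanation based on Predicates (HXP) scores the $k$ actions of a history after replacing the last $n$ steps of each scenario by most likely transitions. We ask how accurate the scores can be when the kept transition is chosen freely for each state and each step. Suppose that the environment is finite and that, during these $n$ steps, no state with several successors has probability above $\delta$. We construct a random choice, independent of the predicate, whose root mean square error is $O(n^{1/4}\delta^{1/2})$, up to logarithmic factors in $k$ and in the number of states. For $2\le n\le\delta^{-2}$ and $\delta\le 1/4$, this order is optimal in the worst case. We also determine the optimal order, up to logarithms, when the predicate is known in advance. Thus about $\delta^{-2}$ steps can be made deterministic, whereas independent sampling can fail after $\delta^{-1}$ steps. The construction is an existence result and does not speed up HXP.

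**Keywords:** Explainable Reinforcement Learning · History Explanation · Determinization · Discrepancy

## 1 Introduction

One way to explain the behavior of a Reinforcement Learning (RL) agent is to point out which of its past decisions mattered. The HXP method of Saulières, Cooper and Dupin de Saint-Cyr [9] does so for a predicate chosen by the user. It compares each action of a history with its alternatives, through the probability that the predicate holds $k$ steps later.

These probabilities are hard to compute. Approximate HXP therefore explores only the first steps exhaustively, and keeps a single transition per state during the last $n$ steps. In [9], the kept transition is a most likely one, and the accuracy is measured experimentally by a similarity score.

Two causes of error are mixed in this approximation. The most likely transition may be a poor choice, or every choice may be poor. We separate them by answering the following question: *"If the kept transitions are chosen as well as possible, how many steps can be made deterministic before the explanation is lost?"*

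The difficulty is that scenarios merge. Once two of them meet, a deterministic environment never separates them. Moreover, the same environment has to serve all the actions of the history, each of which starts its own scenarios.

The answer depends on the largest probability $\delta$ of a state at which a transition has to be chosen. Up to logarithmic factors, and for $n\ge2$, $k\ge5$ and $\delta\le1/4$, the best error that can be guaranteed is of order

$$\min\{n^{1/4}\delta^{1/2},\,1\}\qquad\text{or}\qquad\min\{\delta\sqrt{nk},\;n^{1/4}\delta^{1/2},\,1\},$$

according to whether the transitions are chosen before or after the predicate is known. The upper bounds allow the choice to vary from one step to the next, and we show that this freedom is necessary.

Section 2 defines determinizations and proves the upper bounds. Section 3 proves the lower bounds on three problems. Section 4 discusses earlier work and Section 5 concludes.

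## 2 Determinized History-Explanation

Consider a Markov Decision Process (MDP) with a finite state set $S$ and transition function $p$, and a deterministic policy $\pi$. Let $P(s,s')=p(s'|s,\pi(s))$. Distributions are row vectors, and a predicate $d$ is a column vector in $\{0,1\}^S$. We write $|\beta|$ for the sum of the entries of a non-negative vector $\beta$.

Fix a history $s_0,a_0,\dots,a_{k-1},s_k$ in which every action has an alternative, and an integer $1\le n<k$. The exhaustive part of approximate HXP ends in the distributions

$$\mu_i^+=p(\cdot|s_i,a_i)P^{k-n},\qquad \mu_i^-=\operatorname*{avg}_{a\ne a_i}\;p(\cdot|s_i,a)P^{k-n}.$$

The exact importance score of $a_i$ [9, Definition 3] is $imp_d(i)=(\mu_i^+-\mu_i^-)P^nd$.

**Definition 1.** *A determinization is a sequence $f=(f_0,\dots,f_{n-1})$ of maps $S\to S$ such that $P(s,f_t(s))>0$ for all $s,t$. It is stationary if all the $f_t$ are equal. With $\bar f=f_{n-1}\circ\dots\circ f_0$, its scores and errors are*

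$$imp_d^f(i)=(\mu_i^+-\mu_i^-)(d\circ\bar f),\qquad e_d^f(i)=imp_d^f(i)-imp_d(i).$$

Approximate HXP [9, Definition 4] uses a stationary determinization which keeps most likely transitions.

If all the probability sits on one state which then tosses a fair coin, every determinization is inaccurate. We therefore need to measure how thinly the probability is distributed.

**Definition 2.** *A state is branching if it has at least two successors under $P$. A non-negative vector $\mu$ is $\delta$-spread if $\mu P^t(s)\le\delta$ for every branching state $s$ and every $0\le t<n$. A family of distributions is $\delta$-spread if each member is, and jointly $\delta$-spread if its pointwise maximum is. These terms apply to a history through its $2k$ distributions $\mu_i^\pm$.*

Absorbing states, such as goals and holes, are not branching and may have any probability.

### 2.1 Choosing the transitions

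We round $P$ by small random moves, starting from the last step. While many transitions are undecided, there is room for moves which consume much entropy but change the utilities little. Once few are undecided, they carry little probability. Balancing these two costs produces the exponent $1/4$.

Two lemmas are needed. The first one handles distributions which start in different regions and overlap later. A *node* is a pair $(\tau,s)$ with $0\le\tau<n$ and $s$ branching.

**Lemma 1.** *Let $\mu_1,\dots,\mu_r$ be $\delta$-spread distributions, and let $G=1+\lfloor\log_2r\rfloor$ and $J=1+\lfloor\log_2n\rfloor$. There are a partition of the nodes into $G$ possibly empty classes, sets $F_\tau\subseteq\{0,\dots,\tau\}$ of size at most $J$, and non-negative vectors $\beta^g_{i,t}$ $(0\le t<n)$ such that, with $\bar\beta^g_t=\max_i\beta^g_{i,t}$:*

*(a) $\mu_iP^\tau(s)=\sum_{t\in F_\tau}\beta^g_{i,t}P^{\tau-t}(s)$ for every node $(\tau,s)$ of class $g$;*

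*(b) $\bar\beta^g_tP^{\tau-t}(s)\le2\delta$ for every node $(\tau,s)$ of class $g$ and every $t\in F_\tau$;*

*(c) $\sum_{t\in F_\tau}|\beta^g_{i,t}|\le1$ and $\sum_{t<n}|\beta^g_{i,t}|\le J$.*

*If the family is jointly $\delta$-spread, this holds with $G=J=1$.*

*Proof.* In the joint case, take one class, $F_\tau=\{0\}$, $\beta_{i,0}=\mu_i$, and $\beta_{i,t}=0$ for $t>0$.

In general, let $m_t=\sum_i\mu_iP^t$. A node $(\tau,s)$ has class $0$ if $m_\tau(s)<2\delta$, and class $g\ge1$ if $2^g\delta\le m_\tau(s)<2^{g+1}\delta$. Since $m_\tau(s)\le r\delta$, there are at most $G$ classes. At a node of class $g$ we have $\mu_iP^\tau(s)\le2^{-g}m_\tau(s)$. This is trivial for $g=0$, and follows from $\mu_iP^\tau(s)\le\delta$ otherwise.

Let $(X_t)$ be the chain $P$ started from $\mu_i$. Let $\xi$ be the first time $t$ at which $(t,X_t)$ is a node of class $g$, with $\xi=\infty$ if there is none. We claim that

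$$\Pr(X_t=s,\ \xi\le t)\le2^{-g}m_t(s).\tag{1}$$

If $(t,s)$ is a node of class $g$, this follows from the previous paragraph. Otherwise, the left side is zero for $t=0$, and for $t>0$ it equals $\sum_{s'}\Pr(X_{t-1}=s',\ \xi\le t-1)P(s',s)$. Since $m_t=m_{t-1}P$, induction gives (1).

We now use the dyadic blocks of a Fenwick tree [8]. Let $B_t=\{t-b+1,\dots,t\}$, where $b$ is the largest power of two dividing $t+1$. The binary expansion of $\tau+1$ partitions $\{0,\dots,\tau\}$ into at most $J$ blocks $B_t$, and we let $F_\tau$ be the set of their indices. Distinct blocks of equal length are disjoint, so an integer belongs to at most $J$ blocks. Set

$$\beta^g_{i,t}(s)=\Pr(X_t=s,\ \xi\in B_t).$$

The two facts about blocks give (c). If $(\tau,s)$ has class $g$, then $X_\tau=s$ implies $\xi\le\tau$, so the Markov property gives (a). Finally, (1) gives $\bar\beta^g_tP^{\tau-t}(s)\le2^{-g}m_\tau(s)\le2\delta$, which is (b). ∎

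The second lemma is a standard trace argument, of the kind that underlies spectral independence in discrepancy theory [1,2].

**Lemma 2.** *Let $X$ be a finite set and $\kappa\in\mathbb R^X_{\ge0}$. Consider finitely many pairs $v_j\in\mathbb R^X$, $b_j\in\mathbb R_{\ge0}^X$ with $v_j(x)^2\le\kappa(x)b_j(x)$ for all $x$. For any weights $\lambda_j\ge0$ and any $\theta>0$, the inequality*

$$\sum_j\lambda_j\Big(\sum_xv_j(x)z(x)\Big)^2\le\theta\sum_j\lambda_j\sum_xb_j(x)z(x)^2$$

*holds for all $z$ in a subspace of codimension at most $|\kappa|/\theta$.*

*Proof.* Let $V=\sum_j\lambda_jv_jv_j^\top$ and $D=\operatorname{diag}(\sum_j\lambda_jb_j)$, so that $V_{xx}\le\kappa(x)D_{xx}$. Coordinates with $D_{xx}=0$ occur on neither side and can be ignored. The matrix $D^{-1/2}VD^{-1/2}$ is positive semidefinite with trace at most $|\kappa|$. Hence at most $|\kappa|/\theta$ of its eigenvalues exceed $\theta$. It suffices that $D^{1/2}z$ be orthogonal to the corresponding eigenvectors. ∎

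We can now prove the main result. A partition $\mathcal C$ of $S$ describes the predicates to be served. Singletons serve all predicates, and two cells serve a given one.

**Proposition 1.** *Let $\mu_1,\dots,\mu_r$ be $\delta$-spread distributions, with $G,J$ as in Lemma 1. Let $\mathcal C$ be a partition of $S$ into at least two cells, let $\Lambda=\ln|\mathcal C|$, and define $\sigma>0$ by*

$$\sigma^2=12\,G\,\delta\sqrt{nJ^3\Lambda}.$$

*There is a random determinization $f$ such that, for every $i$ and every predicate $d$ constant on the cells of $\mathcal C$, the error $Z=\mu_i(d\circ\bar f)-\mu_iP^nd$ satisfies*

$$\mathbb EZ=0,\qquad\mathbb EZ^2\le\sigma^2,\qquad\Pr(|Z|\ge3j\sigma)\le4^{-j}\quad(j=1,2,\dots).$$

*Proof.* Let $L=\sqrt{n/(32J^3\Lambda)}$. We regard the predicates as functions on $\mathcal C$.

*Moves.* We maintain stochastic matrices $Q_0,\dots,Q_{n-1}$, initially equal to $P$. For $\tau=n-1,\dots,0$, and for each class $g$ in turn, *phase* $(\tau,g)$ makes deterministic the rows $s$ of $Q_\tau$ for which $(\tau,s)$ has class $g$. During this phase, $Q_t=P$ for $t<\tau$, and $Q_t$ is deterministic for $t>\tau$. Supports never grow, so the final matrices define a determinization.

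Let $\Pi_t(s,c)$ be the probability that $Q_t\cdots Q_{n-1}$ leads from $s$ to the cell $c$. Set

$$y_d=\Pi_\tau d,\qquad U_{i,d}=\mu_i\Pi_0d=\mu_iP^\tau y_d.$$

The utility $U_{i,d}$ starts at $\mu_iP^nd$ and ends at $\mu_i(d\circ\bar f)$.

Let $Y\ne\emptyset$ be the set of rows of the current phase which are not yet deterministic. For each $s\in Y$, pick two distinct states $s^+,s^-$ in the support of $Q_\tau(s,\cdot)$. A *move* $u\in\mathbb R^Y$ adds $u(s)$ to $Q_\tau(s,s^+)$ and subtracts it from $Q_\tau(s,s^-)$.

We write $\Delta$ for the resulting changes, which are linear in $u$. We have $\Delta y_d(s)=\chi_d(s)u(s)$ on $Y$, with $\chi_d(s)\in\{-1,0,1\}$, and $\Delta y_d=0$ elsewhere. Also, $\Delta\Pi_t=P^{\tau-t}\Delta\Pi_\tau$ for $t\le\tau$, and $\Delta\Pi_t=0$ for $t>\tau$. Since $s^\pm$ lie in the current support, $\Delta\Pi_t$ vanishes wherever $\Pi_t$ does. Define

$$I_t(s)=\sum_{c\,:\,\Pi_t(s,c)>0}\frac{\Delta\Pi_t(s,c)^2}{\Pi_t(s,c)}.$$

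For $t\in F_\tau$, call $(t,s)$ *exposed* if $P^{\tau-t}(s,Y)>1/L$, and *sheltered* otherwise. For $s'\in Y$, let

$$w_i(s')=\sum_{(t,s)\text{ sheltered}}\beta^g_{i,t}(s)P^{\tau-t}(s,s').$$

By Lemma 1(a), we have $w_i(s')\le\delta$ and $\Delta U_{i,d}=W+\sum_{t\in F_\tau}W_t$, where

$$W=\sum_{s'\in Y}w_i(s')\Delta y_d(s'),\qquad W_t=\sum_{s\,:\,(t,s)\text{ exposed}}\beta^g_{i,t}(s)\sum_c\Delta\Pi_t(s,c)\,d(c).$$

*Choice of a move.* We seek a random move which satisfies, in expectation and for every pair $(i,d)$,

$$(\Delta U_{i,d})^2\le16J^2L\delta\sum_{t\in F_\tau}\sum_s\beta^g_{i,t}(s)I_t(s)+4\delta\sum_{s'\in Y}w_i(s')\Delta y_d(s')^2.\tag{2}$$

First fix non-negative weights $\lambda$ on the pairs $(i,d)$. For $t\in F_\tau$, apply Lemma 2 to $z=\Delta\Pi_t$, on the pairs $(s,c)$ with $(t,s)$ exposed and $\Pi_t(s,c)>0$. Take $\theta=8JL\delta$ and

$$v(s,c)=\beta^g_{i,t}(s)d(c),\qquad b(s,c)=\frac{\beta^g_{i,t}(s)}{\Pi_t(s,c)},\qquad\kappa(s,c)=\bar\beta^g_t(s)\Pi_t(s,c).$$

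By the definition of exposure and Lemma 1(b),

$$|\kappa|\le L\sum_s\bar\beta^g_t(s)P^{\tau-t}(s,Y)\le2L\delta|Y|.$$

Thus at most $|Y|/(4J)$ linear equations on $u$ ensure that the $\lambda$-weighted sum of $W_t^2$ is at most that of $8JL\delta\sum_s\beta^g_{i,t}(s)I_t(s)$.

Next apply Lemma 2 to $z=u$, with $v=w_i\chi_d$, $b=w_i\chi_d^2$, $\kappa\equiv\delta$ and $\theta=2\delta$. At most $|Y|/2$ equations ensure that the weighted sum of $W^2$ is at most that of $2\delta\sum_{s'}w_i(s')\Delta y_d(s')^2$.

There are at most $3|Y|/4$ homogeneous equations in all, so they have a solution $u\ne0$. Since $(\Delta U_{i,d})^2\le2W^2+2J\sum_tW_t^2$, this solution satisfies the weighted sum of the inequalities (2). Both sides of (2) are quadratic forms in $u$. We may therefore scale $u$ to lie on the boundary $K$ of the box

$$|u(s)|\le\min\{Q_\tau(s,s^+),\,Q_\tau(s,s^-),\,\sigma\}\qquad(s\in Y).$$

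Let $\phi(u)$ be the vector, indexed by $(i,d)$, of the left sides minus the right sides of (2). The convex hull of $\phi(K)$ is compact. If it missed the non-positive orthant, a separating hyperplane would give weights $\lambda\ge0$ with $\lambda\cdot\phi(u)>0$ for all $u\in K$, which we have just excluded. Hence some finitely supported distribution on $K$ satisfies all the inequalities (2) in expectation.

We draw $u$ from this distribution and apply $u$ or $-u$ with equal probability. This preserves (2) in expectation and makes every $\Pi_t$ a martingale. Moreover, $|\Delta U_{i,d}|\le\max_s|u(s)|\le\sigma$.

*Termination.* Consider the number of zero entries of the matrices $Q_t$ plus the sum of the squares of their entries. Neither term decreases in expectation. For $u\in K$, either one of the two signs creates a zero, or some $|u(s)|$ equals $\sigma$. This bounded quantity therefore increases in expectation by at least $\min\{1/2,\,2\sigma^2\}$ per move. So the process ends almost surely.

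*Variance.* Condition on the process up to any moment. We bound the expected sum of the right side of (2) over the remaining moves.

Both signs of a move give stochastic matrices, so $|\Delta\Pi_t|\le\Pi_t$ entrywise. For $|x|\le1$,

$$(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2.$$

On average over the sign, a move therefore lowers the entropy of $\Pi_t(s,\cdot)$ by at least $I_t(s)/2$. This entropy lies in $[0,\Lambda]$, so the expected sum of $I_t(s)$ is at most $2\Lambda$. By Lemma 1(c), summed over the $G$ classes, the first term of (2) contributes at most

$$16J^2L\delta\cdot GJ\cdot2\Lambda.$$

For the second term, fix a phase $(\tau,g)$ and a pair $(t,s)$ with $t\in F_\tau$. Consider the first remaining move of the phase at which this pair is sheltered, if there is one, and let $Y^*$ be the set $Y$ at that time. For the rest of the phase, $y_d$ changes only on $Y^*$. Each $y_d(s')$ is a martingale in $[0,1]$, so its squared increments have expected sum at most $1/4$. The expected sum of $\sum_{s'}P^{\tau-t}(s,s')\Delta y_d(s')^2$ over these moves is thus at most

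$$P^{\tau-t}(s,Y^*)/4\le1/(4L).$$

By Lemma 1(c), each of the $nG$ phases contributes at most $\delta/L$.

Altogether, from any moment on, the squared increments of $U_{i,d}$ have expected sum at most

$$G\delta\,(32J^3\Lambda L+n/L)=2\sqrt{32}\,G\delta\sqrt{nJ^3\Lambda}\le\sigma^2.$$

Since $U_{i,d}$ is a bounded martingale, we obtain $\mathbb EZ=0$ and $\mathbb EZ^2\le\sigma^2$.

*Tails.* By Kolmogorov's inequality, after any stopping time, $U_{i,d}$ moves by $2\sigma$ or more with conditional probability at most $1/4$. Restart each time this happens. Each such displacement is smaller than $3\sigma$, because increments are at most $\sigma$. Hence $|Z|\ge3j\sigma$ requires at least $j$ displacements, which has probability at most $4^{-j}$. ∎

### 2.2 Similarity guarantees

In our notation, the similarity score of [9] between the exact and determinized explanations is

$$sim_d(f)=1-\frac12\Big(\frac1k\sum_{i<k}e^f_d(i)^2\Big)^{1/2}.$$

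**Proposition 2.** *For a $\delta$-spread history, there are a number*

$$\sigma=O\big(n^{1/4}\delta^{1/2}(\log k)^{5/4}(\log|S|)^{1/4}\big)$$

*and a random determinization $f$, independent of the predicate, with the following properties.*

1. *For every predicate $d$ and every $i$, $\mathbb E\,e^f_d(i)=0$ and $\mathbb E\,e_d^f(i)^2\le4\sigma^2$. Moreover, $\mathbb E\,sim_d(f)\ge1-\sigma$.*
2. *For any $M$ fixed predicates, with probability at least $3/4$, all $kM$ errors are at most $6\sigma\lceil\log_2(2kM)\rceil$ in absolute value.*

*If $f$ need only serve one given predicate, the factor $(\log|S|)^{1/4}$ can be dropped. If in addition the history is jointly $\delta$-spread, we can take $\sigma^2=10\,\delta\sqrt n$.*

*Proof.* Apply Proposition 1 to the $2k$ distributions $\mu_i^\pm$, with singleton cells. Each $e^f_d(i)$ is the difference of two errors $Z$, which gives the moment bounds. Jensen's inequality gives the similarity bound. The second item is a union bound over $2kM$ errors $Z$, with $j=\lceil\log_2(2kM)\rceil$.

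A constant predicate has no error. For any other given predicate, use its two cells, so that $\Lambda=\ln2$. In the joint case $G=J=1$, and $12\sqrt{\ln2}<10$. ∎

In particular, the most important action is preserved whenever its lead exceeds twice the bound in the second item.

When the predicate is known and $\delta$ is very small, the classical rounding argument of Beck and Fiala [3] does better. We include it to complete the picture.

**Proposition 3.** *For a $\delta$-spread history and a given predicate $d$, some determinization satisfies $sim_d(f)\ge1-\delta\sqrt{nk}/4$.*

*Proof.* Use the moves of Proposition 1, with a single phase for each $\tau$. While $|Y|>k$, some non-zero move leaves the $k$ current scores $(\mu_i^+-\mu_i^-)\Pi_0d$ unchanged. Scale it as far as both signs remain feasible, and apply it with a random sign. This creates a zero entry with probability at least $1/2$.

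Once $|Y|\le k$, draw a successor for each remaining row, independently and according to that row. Each score changes by a sum of at most $k$ independent centered terms, each of variance at most $\delta^2/4$. The scores are martingales over the $n$ phases, so $\mathbb E\,e^f_d(i)^2\le nk\delta^2/4$. Averaging over $i$ gives the result. ∎

## 3 Worst-Case Results

We study three problems. Waiting Room and Lottery show how the usual ways of choosing transitions fail. Rivers gives lower bounds for all determinizations.

### 3.1 Description of the problems

The problems share a common frame. An *arena* is a Markov chain with two additional absorbing states $\top$ and $\bot$, together with distributions $\nu_0,\dots,\nu_{k-1}$. The agent walks along a corridor $s_0,\dots,s_k=\top$. In $s_i$, for $i<k$, it has two actions:

- *go*, chosen by its policy, leads to $s_{i+1}$;
- *quit* draws an arena state from $\nu_i$ and leads to a deterministic path which reaches that state after $k-n$ further steps.

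Every predicate considered holds at $\top$ and fails at $\bot$. The history follows the corridor with probability 1 and achieves the predicate. We have $\mu_i^-=\nu_i$, while $\mu_i^+$ leads to $\top$ without meeting a branching state. Hence

$$imp_d(i)=1-\nu_iP^nd,\qquad imp^f_d(i)=1-\nu_i(d\circ\bar f).$$

**Waiting Room** There are $N$ seats, and each $\nu_i$ is uniform on them. At each step, the agent stays in its seat or leaves it, with equal probability. On leaving, it enters a deterministic path of $n-1$ states followed by $\bot$. The predicate holds on these $n-1$ states and fails on the seats.

**Lottery** There are $N$ states, with $N$ even, and the predicate holds on half of them. Each $\nu_i$ is uniform on these states, and so is the transition from each of them.

**Rivers** Fix an integer $\ell\ge1$ with $2\ell^2\le n$. A river has states $(x,t)$ with $0\le t\le2\ell^2$ and $1-\ell\le x\le\ell+t$. For $t<2\ell^2$, the agent moves to $(x,t+1)$ or $(x+1,t+1)$ with equal probability. The states with $t=2\ell^2$ are absorbing, and the predicate *far* holds at those with $x>\ell^2$.

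The starting states $(x,0)$ form a left segment ($x\le0$) and a right segment ($x\ge1$), each of size $\ell$. The arena consists of several disjoint rivers. Each $\nu_i$ will put mass at most $\delta$ on every starting state, and the rest on $\top$ and $\bot$. A step in a river averages neighboring masses, so the history is jointly $\delta$-spread.

### 3.2 Results

**Proposition 4.** *Let $2\le n<k$. The Waiting Room and Lottery histories are jointly $1/N$-spread.*

1. *In Waiting Room, every stationary determinization has $|e^f_d(i)|\ge1/4$ for all $i$.*
2. *In Lottery, if the $f_t(s)$ are drawn independently from $P(s,\cdot)$, then $\mathbb E\,e^f_d(i)^2=\frac14\big(1-(1-1/N)^n\big)$.*

*Proof.* In both problems the $\nu_i$ are equal, and no branching state ever has mass above $1/N$.

In Waiting Room, the predicate holds after $n$ steps exactly when the agent leaves at one of the steps $2,\dots,n$. This has probability $1/2-2^{-n}\ge1/4$. Under a stationary determinization, the agent leaves at once or never.

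In Lottery, the determinized utility is unbiased. Its variance is the covariance of the final values of $d$ for two scenarios which have independent uniform starts and follow the same $f$. They coincide before the last step with probability $1-(1-1/N)^n$. In that case the two values are the same fair bit, and otherwise they are independent fair bits. ∎

Thus a small $\delta$ gives no guarantee for most likely transitions. Independent sampling can have constant error as soon as $n\ge1/\delta$.

In Rivers, the obstacle is that deterministic scenarios cannot overtake each other. Given $f$, define the *defect* of a segment as the sum of $d(\bar f(s))-P^nd(s)$ over its states, for the predicate *far*.

**Lemma 3.** *For every determinization, each river has a segment whose defect is at least $\ell/5$ in absolute value.*

*Proof.* Positions increase by 0 or 1, and equal states have equal successors. So $\bar f$ is non-decreasing on the starting positions. Consequently, either the whole left segment fails *far* or the whole right segment achieves it.

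The exact utility of position $x$ is $h(x)=\Pr(\Xi>\ell^2-x)$, where $\Xi$ is binomial with parameters $2\ell^2$ and $1/2$. By symmetry, $h(1-x)=1-h(x)$. In both cases, the absolute defect of the segment in question is therefore $\sum_{x=1}^\ell(1-h(x))$.

The bound $\binom{2b}{b}4^{-b}\le1/\sqrt{3b}$ gives, for $x\ge1$,

$$h(x)=\frac12+\frac12\Pr(|\Xi-\ell^2|\le x-1)\le\frac12+\frac{2x-1}{2\sqrt3\,\ell}.$$

The absolute defect is thus at least $\ell/2-\ell/(2\sqrt3)\ge\ell/5$. ∎

From now on, assume $2\le n<k$ and $0<\delta\le1/4$, and take $\ell=\lfloor\min\{\sqrt{n/2},\,1/(4\delta)\}\rfloor\ge1$. Then

$$\tfrac18\min\{\delta\sqrt n,\,1\}\le\delta\ell\le\tfrac14.\tag{3}$$

We first consider transitions chosen before the predicate is known.

**Proposition 5.** *For $2\le n<k$ and $0<\delta\le1/4$, there is an MDP with a jointly $\delta$-spread history such that, for every random determinization $f$, some predicate $d$ and some index $i$ satisfy*

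$$\mathbb E\,e^f_d(i)^2\ge\min\{\delta\sqrt n,\,1\}/1200.$$

*Proof.* Take $\lfloor1/(\delta\ell)\rfloor\ge1/(2\delta\ell)$ rivers. For even $i$, let $\nu_i$ put mass $\delta$ on each state of every left segment. For odd $i$, use the right segments. The remaining mass goes to $\bot$.

Draw $d$ by negating *far* in each river independently with probability $1/2$. Negation reverses the sign of that river's contribution to the error. For fixed $f$, the mean of $e^f_d(i)^2$ over $d$ is therefore $\delta^2$ times the sum of the squared defects of the segments used by $\nu_i$.

At least $k/3$ indices have each parity. By Lemma 3, the mean of $e^f_d(i)^2$ over $d$ and $i$ is at least

$$\frac13\cdot\delta^2\cdot\frac1{2\delta\ell}\cdot\frac{\ell^2}{25}=\frac{\delta\ell}{150}.$$

This remains true after averaging over $f$, so some pair $(d,i)$ attains the bound. We conclude with (3). ∎

The last result applies even when the predicate is known. It also shows that the action displayed to the user can be wrong under every determinization. Let

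$$\varepsilon=\min\{\delta\sqrt{nk},\;n^{1/4}\delta^{1/2},\;1\}.$$

**Proposition 6.** *For $k\ge5$, $2\le n<k$ and $0<\delta\le1/4$, there are an MDP, a jointly $\delta$-spread history and a predicate $d$ such that:*

1. *every determinization has $sim_d(f)\le1-\varepsilon/720$;*
2. *the exact score of $a_0$ exceeds all the others by at least $\varepsilon/540$, but every determinization ranks another action strictly above $a_0$.*

*Proof.* Let $q\ge2$ be the largest power of two not exceeding $\min\{(k-1)/2,\,1/(2\delta\ell)\}$, and let $\eta=\delta\ell\sqrt q\le1/2$. By (3),

$$\eta^2\ge\tfrac14\min\{(k-1)(\delta\ell)^2,\,\delta\ell\}\ge\varepsilon^2/320,$$

so $\eta\ge\varepsilon/18$. Take $q/2$ rivers, hence $q$ segments, with the predicate *far*. By Lemma 3, the vector $z\in\mathbb R^q$ of defects of any determinization satisfies

$$\delta^2\|z\|_2^2\ge\eta^2/50.\tag{4}$$

Let $H_1,\dots,H_q$ be the rows of a Hadamard matrix of order $q$. Set $c_0=\frac12\mathbf 1$, and let $c_1,\dots,c_{k-1}$ cycle through the $2q$ vectors $\frac12(\mathbf 1\pm H_j)$. Each of these occurs at least $\lfloor(k-1)/(2q)\rfloor\ge k/(4q)$ times.

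Let $\nu_i$ put mass $\delta c_i(j)$ on each state of segment $j$. This uses total mass at most $1/2$, and at most $1/4$ for $i=0$. The rest can therefore be divided between $\top$ and $\bot$ so that $\nu_iP^nd=1/2$ for $i\ge1$ and $\nu_0P^nd=1/2-\eta/30$. Then $a_0$ has the highest exact score, with a lead of $\eta/30\ge\varepsilon/540$.

The errors are $e^f_d(i)=-\delta\langle c_i,z\rangle$. Since $\sum_j\langle H_j,z\rangle^2=q\|z\|_2^2$, inequality (4) gives

$$\frac1k\sum_ie^f_d(i)^2\ge\frac1{4q}\cdot\frac{\delta^2}{2}\sum_j\langle H_j,z\rangle^2\ge\frac{\eta^2}{400}.$$

Hence $sim_d(f)\le1-\eta/40\le1-\varepsilon/720$.

Moreover, $|\langle H_j,z\rangle|\ge\|z\|_2$ for some $j$, and both signs of $H_j$ are used. So some $i\ge1$ satisfies

$$e^f_d(i)-e^f_d(0)\ge\tfrac\delta2\|z\|_2\ge\eta/15,$$

which exceeds the lead of $a_0$. ∎

In Rivers, both successors of a branching state are equally likely, and such a state is met at only one step. Every determinization therefore acts as a tie-breaking rule for approximate HXP as defined in [9]. Proposition 6 says that no such rule finds the most important action.

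Table 1 gathers the bounds.

**Table 1.** Optimal worst-case root mean square error, for $k\ge5$, $2\le n<k$ and $\delta\le1/4$.

| Predicate | History | Order of the error | Gap between the bounds | Propositions |
|---|---|---|---|---|
| unknown | $\delta$-spread | $\min\{n^{1/4}\delta^{1/2},1\}$ | $O((\log k)^{5/4}(\log\lvert S\rvert)^{1/4})$ | 2, 5 |
| known | $\delta$-spread | $\varepsilon$ | $O((\log k)^{5/4})$ | 2, 3, 6 |
| known | jointly $\delta$-spread | $\varepsilon$ | constant | 2, 3, 6 |

## 4 Related Work

Approximate HXP and its similarity score were introduced in [9], where accuracy is assessed on short histories. Backward HXP [10] handles long histories by redefining the predicate, which keeps the horizon short enough for exact scores. We know of no earlier bound on the best accuracy that a determinization can offer to HXP.

Determinization is common in probabilistic planning. FF-Replan [12] includes the most-likely-outcome rule. Hindsight optimization [13] samples time-dependent determinizations and averages over several of them. Proposition 4 shows the limits of the most likely outcome and of a single independent sample.

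For atomless distributions, randomization can often be removed exactly. This goes back to Dvoretzky, Wald and Wolfowitz [5], and Feinberg and Piunovskiy [7] treat MDPs with several criteria and a fixed initial distribution. Proposition 1 is a quantitative result of this kind for finite chains and many initial distributions.

The closest combinatorial work concerns confluent flows, in which all the flow leaving a vertex follows one arc. Chen et al. [4] show that a single-commodity flow with $m$ sinks can be made confluent while multiplying the maximum vertex load by at most $1+\ln m$, whatever the depth of the network. In HXP, many commodities share the same arcs, and each utility must be preserved additively. Propositions 5 and 6 show that a dependence on the depth is then unavoidable.

Our proofs borrow from discrepancy theory. Dimension counting, and the separate treatment of constraints with few undecided variables, come from Beck and Fiala [3]. Their argument gives Proposition 3, which needs $n=O(1/\delta)$ to be informative because $k>n$. Moves whose variance is controlled by a diagonal form appear in Bansal and Garg [1], and Bansal and Jiang [2] extend them to linear images of a move. Charging the variance of a martingale to entropy is familiar from stochastic localization [6]. Hadamard matrices are the standard source of discrepancy lower bounds [11].

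The new step in Proposition 1 is to charge moves to the entropy of the final state given an earlier state. This budget is shared by all $n$ steps, which makes the variance grow like $\sqrt n$ rather than $n$.

## 5 Conclusion

We have determined, up to logarithmic factors, the worst-case cost of keeping one transition per state and step in HXP. For $\delta$-spread histories, a well-chosen determinization remains accurate for about $\delta^{-2}$ steps, and it can be drawn before the user chooses a predicate. Beyond that length, there are problems in which every determinization displays the wrong action, although the right one leads by a constant.

These guarantees have limits. They are informative only when $\delta$ is small, which should not be expected in a small gridworld. The construction also uses the exact state distributions, so it does not circumvent the hardness results of [9].

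Two questions remain open. The first is whether the logarithmic factors in Table 1 are necessary. The second is whether comparable transitions can be chosen locally in a succinctly described environment, which would turn the existence result into a practical replacement for the most likely transition.
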